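# Adaptive compensation of unknown viscoelastic FrBD friction without velocity measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romano, Aamo, Åslund and Frisk proved asymptotic tracking for a one-joint arm with viscoelastic *Friction with Bristle Dynamics* (FrBD), assuming that the velocity is measured and all parameters are known. This letter removes both requirements, for any number of joints. A locally Lipschitz adaptive controller, initialized from the measured position, drives the position and velocity errors to zero with bounded torque, from every initial state of the arm and bristles. It needs neither parameter bounds nor excitation. It does require the rigid-body regressor, an upper bound $n+1$ on the number of rheological branches, and a sufficiently regular reference. The friction coefficient $\mu$ must be bounded, with $|v|/\mu(v)$, possibly regularized, in a known finite-dimensional space of locally Lipschitz functions. The controller order is linear in $n$, which is optimal up to a constant factor: on a sinusoidal test problem, locally Lipschitz periodic controllers with bounded states need at least $2n+1$ states.

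## I. Introduction

Dynamic friction models describe the contact force through internal states that cannot be measured. Compensation therefore usually rests on an observer containing a copy of the model, as in the classical designs for LuGre friction [3], [4]. The FrBD models of Romano, Aamo, Åslund and Frisk [1], [2] allow the bristles to be Generalized Maxwell (GM) or Generalized Kelvin-Voigt (GKV) solids of any order. Theorem 4.1 of [1] shows that an observer-based controller makes the position error of a one-joint arm with such friction converge to zero. That controller uses the velocity, the exact arm model, the friction curve, and all $2n+1$ rheological constants.

Earlier work relaxes these requirements in part. The adaptive schemes of [5], [6] use the velocity and estimate selected LuGre parameters. The scheme of [7] allows all parameters to be unknown, but uses the velocity and a relay. From positions alone, Zhang *et al.* [8] obtained global adaptive tracking for arms without friction states. Romero *et al.* [9] treated one joint with known inertia and static friction under an excitation condition. They identified products of unmeasured states and unknown parameters as the obstacle for dynamic models such as Dahl's. More recently, Patil [10] proved semiglobal exponential tracking with known inertia, using sign functions in the controller dynamics. The velocity-free designs of [11], [12] keep the error within prescribed envelopes.

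The present letter improves [1, Thm. 4.1] in two steps and then proves a converse.

1. In the setting of [1], that is, one joint, a known arm and measured velocity, the rheological constants and the friction level need not be known (Theorem 4.1).
2. Under Assumptions 1–3 below, the velocity and the inertial parameters can also be dispensed with, for any number of joints. Convergence is global, and the controller is a locally Lipschitz *ordinary differential equation* (ODE) with bounded states (Theorem 4.4, the main result).
3. The order of such a controller must grow at least linearly with the number of branches (Theorem 4.5).

The central step is to express the friction torque through filtered past values of the applied torque, linearly in the unknown constants. The remainder depends on the error and its first derivative only, even when the model contains the nonsmooth term $|v|$.

Several ingredients are borrowed. The filters follow Kreisselmeier [13], the gradient law follows Slotine and Li [14], and evaluating the regressor on the reference follows [15]. A velocity filter with confined output, and integration by parts in the update law, appear in [8]. The error barrier comes from funnel control [16], and the monotone gain from [17]. The lower bound is in the spirit of the internal model principle [18].

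### Notation and preliminaries

The Euclidean norm is $|\cdot|$, the maximum norm is $|\cdot|_\infty$, and $x^+=\max\{x,0\}$. Scalar functions act on vectors componentwise. Relations involving derivatives of absolutely continuous functions hold almost everywhere. Barbalat's lemma [19] is used in its usual form: a uniformly continuous function with a convergent integral over $[0,\infty)$ tends to zero. The lower bound relies on the following result.

**Theorem 1.1** (Szpilrajn; see [20, Ch. VII]). *The Hausdorff dimension of a separable metric space is at least its topological dimension. In particular, it is at least $k$ if the space contains a homeomorphic copy of $[0,1]^k$.*

## II. Model derivation

This section recalls the models of [1] and brings them to a common form. The deflection $z$, normalized force $f$ and relative velocity $v$ satisfy

$$\dot z=v-a(v)f,\qquad a(v)\triangleq\frac{|v|_\varepsilon}{\mu(v)}. \tag{1}$$

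Here $\mu\ge\mu_{\min}>0$ is continuous, and $|\cdot|_\varepsilon\ge0$ is either the absolute value ($\varepsilon=0$) or a continuous regularization of it. With $n+1$ branches and positive constants, the GM element is

$$f=\bar k_0z+\sum_{i=1}^nf_i,\qquad \dot f_i=-\tau_i^{-1}f_i+\bar k_i\dot z, \tag{2}$$

and the GKV element is

$$f=\bar k_0\Bigl(z-\sum_{i=1}^nz_i\Bigr),\qquad \bar c_i\dot z_i=f-\bar k_iz_i. \tag{3}$$

The case $n=0$ contains the Dahl model and the LuGre model without micro-damping.

Setting $y_i=\bar k_iz_i$ turns (3) into

$$\dot f=K\dot z-\sum_i\alpha_i(f-y_i),\qquad \dot y_i=\lambda_i(f-y_i), \tag{4}$$

with $K,\alpha_i,\lambda_i>0$. The GM element has the same form. Indeed, in the coordinates $x=(\bar k_0^{1/2}z,\bar k_1^{-1/2}f_1,\dots,\bar k_n^{-1/2}f_n)$, it reads

$$\dot x=-Ax+\kappa\dot z,\qquad f=\kappa^{\mathrm T}x, \tag{5}$$

where $A=\operatorname{diag}(0,\tau_1^{-1},\dots,\tau_n^{-1})$ and $\kappa=(\bar k_0^{1/2},\dots,\bar k_n^{1/2})$.

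Let $K=|\kappa|^2$. Complete $\kappa/\sqrt K$ to an orthonormal basis that diagonalizes the quadratic form of $A$ on $\kappa^\perp$. The diagonal values $\lambda_i$ are positive, because $\ker A$ is a line not contained in $\kappa^\perp$. If $A_{ik}$ are the entries of $A$ and $(f,\hat x_1,\dots,\hat x_n)$ are the coordinates of $\sqrt Kx$ in this basis, then

$$\dot f=K\dot z-A_{00}f-\sum_iA_{0i}\hat x_i,\qquad \dot{\hat x}_i=-A_{0i}f-\lambda_i\hat x_i .$$

Since $\det A=0$, one has $A_{00}=\sum_iA_{0i}^2/\lambda_i$. The indices with $A_{0i}\ne0$ give (4), with $y_i=-\lambda_i\hat x_i/A_{0i}$ and $\alpha_i=A_{0i}^2/\lambda_i$. Any other $\hat x_i$ is decoupled and decays.

## III. Model properties

The control designs rest on two properties: a force bound valid at all velocities, and a linear parametrization.

### A. Boundedness

Lemma 3.2 of [1] requires a bounded velocity. The next result does not when $\mu$ is bounded, and it extends the first-order estimate [2, Lemma III.1] to every order.

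**Lemma 3.1** (Boundedness). *Suppose that $|v|_\varepsilon\ge|v|$ for all $v$. Let the input be continuous, with $\mu(v(t))\le\bar\mu$ for all $t$. Then $X\triangleq\max\{|f|,\max_i|y_i|\}$ satisfies $X(t)\le\max\{X(0),\bar\mu\}$. In particular, all friction states are bounded.*

*Proof.* The function $X$ is locally Lipschitz. At almost every time, $\dot X$ equals the derivative of one of the functions $\pm f,\pm y_i$ that attains the maximum. Suppose that $X>\bar\mu$.

If $X=y_i$, then $\dot y_i\le0$ by (4). If $X=f$, then $\dot z\le v-|v|_\varepsilon\le0$ and $f\ge y_i$ for all $i$, so $\dot f\le0$. The negative signs are symmetric. Hence $\dot X\le0$ wherever $X>\bar\mu$. ∎

### B. Linear parametrization

Let $G\in\mathbb R^{(n+1)\times(n+1)}$ have $-1$ on its diagonal, $1$ on its subdiagonal, and zeros elsewhere. Then $G+G^{\mathrm T}\preceq-2\lambda_0I$ for some $\lambda_0>0$. With $h$ the first unit vector, define

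$$\mathcal L[u](t)\triangleq\int_0^t\exp\bigl(G(t-t')\bigr)h\,u(t')\,\mathrm dt'.$$

The components of this filter have transfer functions $(s+1)^{-1},\dots,(s+1)^{-n-1}$. For locally absolutely continuous $u$, integration by parts gives

$$\mathcal L[\dot u]=hu+G\mathcal L[u]-\exp(Gt)h\,u(0). \tag{6}$$

A function $w^{\mathrm T}\exp(Gt)h$ with constant $w$ will be called a *transient*. As in [1], the friction torque is $F=rpf$, with constant radius $r>0$ and load $p>0$.

**Lemma 3.2** (Linear parametrization). *For every GM or GKV model with at most $n+1$ branches, there are constant vectors $\theta_0,\theta_1$ such that each solution satisfies*

$$F=\theta_0^{\mathrm T}\mathcal L[F]+\theta_1^{\mathrm T}\mathcal L[rp\,v-a(v)F]+\varpi \tag{7}$$

*for some transient $\varpi$.*

*Proof.* The force is the output of a strictly proper linear time-invariant system of order at most $n+1$ with input $\dot z$. By causality, this input may be set to zero after any given time, so Laplace transforms exist. They satisfy

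$$\Pi_0(s)\hat f(s)=\Pi_1(s)\widehat{\dot z}(s)+\Pi_2(s),$$

with polynomials $\Pi_i$, of which only $\Pi_2$ depends on the initial state. After multiplication by a power of $s+1$, the polynomial $\Pi_0$ is monic of degree $n+1$, and $\Pi_1,\Pi_2$ have degree at most $n$. Therefore

$$\hat f=\frac{(s+1)^{n+1}-\Pi_0}{(s+1)^{n+1}}\hat f+\frac{\Pi_1}{(s+1)^{n+1}}\widehat{\dot z}+\frac{\Pi_2}{(s+1)^{n+1}} .$$

Each fraction is a linear combination of the transfer functions of $\mathcal L$. Multiplying by $rp$ and using (1) yields (7). ∎

## IV. Control applications

Throughout this section, $e\triangleq q-q_{\rm ref}$. The function $a$ in (1) is an unknown linear combination of known functions $a_1,\dots,a_L$, and $a_0\triangleq1$. When $\mu$ is known, as in [1], or known up to a factor, one may take $L=1$.

### A. Feedback control with measured velocity

Consider first the arm of [1], with $m$ and $\mathrm g$ known:

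$$m(q)\ddot q+\tfrac12m'(q)\dot q^2+\mathrm g(q)+F=U. \tag{8}$$

For $l=0,\dots,L$, let $I_l(v)=\int_0^va_l$, and define the available signals

$$\begin{aligned}
o_l&=m(q)I_l(\dot q),\\
w_l&=a_l(\dot q)\bigl[U-\tfrac12m'(q)\dot q^2-\mathrm g(q)\bigr]+m'(q)\dot q\,I_l(\dot q),\\
\phi_l&=\mathcal L[w_l]-G\mathcal L[o_l]-ho_l .
\end{aligned}$$

By (8), $\dot o_l=w_l-a_l(\dot q)F$. Thus (6) gives

$$\mathcal L[a_l(\dot q)F]=\phi_l+\exp(Gt)h\,o_l(0). \tag{9}$$

Let $\phi$ stack $\mathcal L[\dot q],\phi_0,\dots,\phi_L$. By Lemma 3.2, $F=\phi^{\mathrm T}\theta+\varpi$ for a constant vector $\theta$ and a transient $\varpi$. With $\sigma=\dot e+\lambda e$, the observer of [1] can therefore be replaced by an update law:

$$\begin{aligned}
U&=-k_1\sigma+\phi^{\mathrm T}\hat\theta+m(q)(\ddot q_{\rm ref}-\lambda\dot e)+\tfrac12m'(q)\dot q(\dot q_{\rm ref}-\lambda e)+\mathrm g(q),\\
\dot{\hat\theta}&=-\phi\sigma .
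\end{aligned} \tag{10}$$

**Theorem 4.1** (Unknown rheology). *Let $m\in C^1$ with $\inf m>0$, let $\mathrm g$ and the $a_l$ be continuous, and let the friction have at most $n+1$ branches. For all $k_1,\lambda>0$, all $q_{\rm ref}\in C^2$ and all initial plant states and estimates, every maximal solution of (8), (10) is global, and $e(t)\to0$.*

*Proof.* The closed-loop vector field is continuous, so solutions exist. They satisfy

$$m\dot\sigma+\tfrac12\dot m\sigma+k_1\sigma=\phi^{\mathrm T}(\hat\theta-\theta)-\varpi.$$

Hence

$$\frac{\mathrm d}{\mathrm dt}\bigl(m\sigma^2+|\hat\theta-\theta|^2\bigr)\le-k_1\sigma^2+\varpi^2/k_1 ,$$

so $\sigma$ and $\hat\theta$ are bounded and $\sigma\in L^2$.

On a finite interval, $q$ and $\dot q$ are then bounded. So are the friction states, which solve a linear ODE with bounded coefficients. By (9), $\phi$ is bounded, and hence so are $U$ and the filter states. Solutions are therefore global. Finally, $\dot e=-\lambda e+\sigma$ with $\sigma\in L^2$ implies $e\to0$. ∎

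### B. Position feedback control of a robotic arm

Consider now an arm with $N$ joints,

$$M(q)\ddot q+C(q,\dot q)\dot q+B\dot q+\mathrm g(q)+F=U, \tag{11}$$

in which $F_j$ is the torque of a GM or GKV model driven by $\dot q_j$. Each joint has its own friction parameters, and only $q$ is measured.

**Assumption 1.** The matrix $M\in C^2$ is symmetric positive definite, $\mathrm g\in C^1$, and the viscous matrix $B$ is constant. The matrix $C$ is formed from the Christoffel symbols, so it is linear in $\dot q$ and $\dot M=C+C^{\mathrm T}$. The first four terms of (11) sum to $\Phi(q,\dot q,\ddot q)\vartheta$, where $\Phi\in C^1$ is known and $\vartheta\in\mathbb R^{n_\vartheta}$ is unknown.

**Assumption 2.** At each joint there are at most $n+1$ branches, $\mu$ is bounded, and $|v|_\varepsilon-|v|$ is nonnegative and bounded. The known functions $a_1,\dots,a_L$ are locally Lipschitz.

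**Assumption 3.** The reference is $C^3$, and its first three derivatives are bounded. Either $q_{\rm ref}$ is bounded, or $M,\mathrm g,\Phi$ are periodic in each $q_j$.

Assumption 2 allows $\varepsilon=0$. It covers the Stribeck curve used in [1], with known shape and unknown level. It also covers curves for which $1/\mu$ interpolates unknown positive values piecewise linearly on a known finite grid and is constant outside it.

#### 1) Controller

Let $\Phi_{\rm r}=\Phi(q_{\rm ref},\dot q_{\rm ref},\ddot q_{\rm ref})$ and $\rho_{jl}=a_l(\dot q_{{\rm ref},j})$. For joint $j$, let $\psi_j$ stack the signals

$$(\Phi_{\rm r})_{jk},\qquad \mathcal L[\dot q_{{\rm ref},j}],\qquad \mathcal L[\rho_{jl}U_j],\qquad \mathcal L[\rho_{jl}(\Phi_{\rm r})_{jk}],$$

for $0\le l\le L$ and $1\le k\le n_\vartheta$. Let $\Psi$ be the block-diagonal matrix with rows $\psi_j^{\mathrm T}$. Its derivative is available, since $\frac{\mathrm d}{\mathrm dt}\mathcal L[u]=G\mathcal L[u]+hu$.

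For a scalar gain $\ell>0$ and a state $\eta\in\mathbb R^N$, define

$$E=\ell e,\qquad Y=4E-\eta,\qquad \gamma=\frac1{40+\sqrt\ell},\qquad \omega=\frac{\dot\ell}{\ell},\qquad b(x)=\frac{x}{1-x^2}.$$

The control law is

$$\begin{aligned}
U&=\Psi\hat\Theta-\ell\,[b(E)+b(Y)], & \hat\Theta&=\chi-\Psi^{\mathrm T}e,\\
\dot\chi&=\dot\Psi^{\mathrm T}e-\Psi^{\mathrm T}\bigl[\omega e+\gamma(E-Y/2)\bigr], & \dot\eta&=\ell Y,
\end{aligned} \tag{12}$$

and the gain evolves according to

$$\dot\ell=\zeta,\qquad \dot\zeta=-\zeta+|E|^2+\min\{1,(\nu-\ell)^+\},\qquad \dot\nu=-\nu+|U|+|\hat\Theta| . \tag{13}$$

There is no algebraic loop, because $U$ depends only on $t$, $e$ and the controller states. The vector field is locally Lipschitz on the open set where $\ell>0$, $|E|_\infty<1$ and $|Y|_\infty<1$.

The controller is started in this set, with $\zeta(0)=\nu(0)=0$ and arbitrary $\chi(0)$. One admissible choice is $\ell(0)=1/(1+|e(0)|)$ and $\eta(0)=4E(0)$. The number of controller states is

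$$N\bigl[2(n+1)J+n_\vartheta+1\bigr]+3,\qquad J=1+(L+1)(n_\vartheta+1). \tag{14}$$

Fix the maximal closed-loop solution, defined on $[0,T)$. In what follows, $c$ and $O(\cdot)$ denote constants that may depend on the plant, the reference and the initial data, but not on time.

By (13), $0\le\zeta\le N+1$ and $|\dot\zeta|\le N+1$. Hence $\ell$ is nondecreasing, $|e|\le c|E|\le c$, and $\omega,\dot\omega,\dot\gamma$ are bounded. By Assumption 3, $M,M^{-1},\mathrm g$ and the derivatives used below are bounded between $q$ and $q_{\rm ref}$. By Lemma 3.1, $F$ is bounded. None of these facts requires a bound on $\dot q$.

#### 2) Torque representation

Let $\mathbf G$ denote a block-diagonal matrix made of copies of $G$.

**Lemma 4.2** (Regression). *There are a constant vector $\Theta$, a constant matrix $\Gamma$, and signals $R_0,\xi_1,\xi_2$ such that*

$$\Phi_{\rm r}\vartheta+F=\Psi\Theta+R_0+\Gamma(\xi_1+\xi_2),\qquad \dot\xi_i=\mathbf G\xi_i+u_i, \tag{15}$$

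*where*

$$|R_0|\le c|\dot e|,\qquad |u_1|\le c(|e|+|\dot e|),\qquad |u_2|\le c|\dot e|^2 .$$

*Moreover, if $\dot e$ is bounded on $[0,T)$, then so is $\Psi$.*

*Proof.* Put $\varrho=|e|+|\dot e|+|\dot e|^2$ and $\delta=U-F-\Phi_{\rm r}\vartheta$. By (11),

$$\delta=\Phi(q,\dot q,\ddot q)\vartheta-\Phi_{\rm r}\vartheta=\frac{\mathrm d}{\mathrm dt}\bigl(M(q)\dot e\bigr)+O(\varrho).$$

Each $\rho_{jl}$ is bounded and Lipschitz in time. Thus $o_{jl}=\rho_{jl}(M\dot e)_j$ satisfies $o_{jl}=O(|\dot e|)$ and $\rho_{jl}\delta_j=\dot o_{jl}+O(\varrho)$. By (6),

$$\mathcal L[\rho_{jl}\delta_j]=ho_{jl}+G\mathcal L[o_{jl}]-\exp(Gt)h\,o_{jl}(0)+\mathcal L[O(\varrho)]. \tag{16}$$

At joint $j$, the function $a=\sum_{l\ge1}\beta_la_l$ is locally Lipschitz and grows at most linearly. Since $\dot q_{\rm ref}$ is bounded, $|a(\dot q_j)-a(\dot q_{{\rm ref},j})|\le c|\dot e|$. As $F$ is bounded, (7) becomes

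$$F_j=\theta_0^{\mathrm T}\mathcal L[\rho_{j0}F_j]+\theta_1^{\mathrm T}\Bigl(rp\,\mathcal L[\dot q_{{\rm ref},j}]-\sum_{l\ge1}\beta_l\mathcal L[\rho_{jl}F_j]+\mathcal L[O(|\dot e|)]\Bigr)+\varpi .$$

Substitute $F_j=U_j-(\Phi_{\rm r}\vartheta)_j-\delta_j$ on the right. The terms containing $U_j$, $\Phi_{\rm r}\vartheta$ and $\dot q_{{\rm ref},j}$ are constant linear combinations of the entries of $\psi_j$. So is $(\Phi_{\rm r}\vartheta)_j$ itself. Together, these terms define $\Psi\Theta$.

By (16), the remaining terms have the form $R_0+\Gamma\xi$. Here $R_0$ collects the unfiltered $o_{jl}$, while $\xi$ stacks $\exp(Gt)h$ and finitely many signals $\mathcal L[O(\varrho)]$. Thus $\dot\xi=\mathbf G\xi+u$ with $u=O(\varrho)$.

Let $u_1=u$ when $|\dot e|\le1$, let $u_1=0$ otherwise, and put $u_2=u-u_1$. Define $\xi_1,\xi_2$ by (15), with $\xi_1(0)=\xi(0)$ and $\xi_2(0)=0$. Then $\xi=\xi_1+\xi_2$, and the stated bounds hold because $e$ is bounded.

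For the last claim, only the entries $\mathcal L[\rho_{jl}U_j]$ need attention. They are bounded by (16), since $U=F+\Phi_{\rm r}\vartheta+\delta$. ∎

#### 3) Stability analysis

Introduce

$$P=\dot e+\omega e,\qquad \sigma=P+\gamma(E-Y/2),\qquad \tilde\Theta=\hat\Theta-\Theta,\qquad Q=|P|^2+|E|^2+|Y|^2 .$$

The signal $v_{\rm r}=\dot q_{\rm ref}-\omega e$ is bounded, and $\dot q=P+v_{\rm r}$. Moreover,

$$M\dot v_{\rm r}+C(q,\dot q)v_{\rm r}+B\dot q+\mathrm g(q)=\Phi_{\rm r}\vartheta+O(|P|+|e|).$$

Equations (11), (12) and (15) therefore give

$$\begin{aligned}
\dot E&=\ell P,\qquad \dot Y=\ell(4P-Y),\qquad \dot{\tilde\Theta}=-\Psi^{\mathrm T}\sigma,\\
M\dot P+CP&=-\ell[b(E)+b(Y)]+\Psi\tilde\Theta+\Delta-\Gamma\xi_2,
\end{aligned} \tag{17}$$

with $|\Delta|\le c(\sqrt Q+|\xi_1|)$. Define the energy

$$H=\tfrac12P^{\mathrm T}MP-\tfrac12\sum_j\ln(1-E_j^2)-\tfrac18\sum_j\ln(1-Y_j^2),$$

which satisfies $Q\le cH$. With $S=(E-Y/2)^{\mathrm T}MP$ and a constant $c_*>0$, consider

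$$V=H+\gamma S+\tfrac12|\tilde\Theta|^2+e^{\mathrm T}\Gamma\xi_2+c_*\bigl(|\xi_1|^2+|\xi_2|\bigr).$$

The term $e^{\mathrm T}\Gamma\xi_2$ removes the contribution that is cubic in the velocity error, which would otherwise prevent a global estimate.

**Lemma 4.3** (Dissipation). *For sufficiently large $c_*$,*

$$V\ge\tfrac12H+\tfrac12|\tilde\Theta|^2-c,\qquad \dot V\le c(1+\ell)Q .$$

*Moreover, there is a constant $\ell^*$ such that $\dot V\le-Q$ whenever $\ell\ge\ell^*$.*

*Proof.* The lower bound follows from $|S|\le c|P|$ and the boundedness of $e$.

For $|x|,|y|<1$, one has

$$|y\,b(x)|\le xb(x)+yb(y),\qquad |x\,b(y)|\le\tfrac14xb(x)+4yb(y).$$

The first inequality follows by comparing $|x|$ with $|y|$. The second follows by comparing $|x|$ with $4|y|$, because $b(x)/x$ increases with $|x|$. Consequently,

$$-(x-y/2)\bigl(b(x)+b(y)\bigr)\le-\tfrac14xb(x)+5yb(y). \tag{18}$$

Write $W=\Psi\tilde\Theta+\Delta-\Gamma\xi_2$. By (17) and $\dot M=C+C^{\mathrm T}$,

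$$\begin{aligned}
\dot H&=P^{\mathrm T}W-\tfrac\ell4Y^{\mathrm T}b(Y),\\
\dot S&=\ell(Y/2-P)^{\mathrm T}MP+(E-Y/2)^{\mathrm T}\bigl(W+C^{\mathrm T}P-\ell b(E)-\ell b(Y)\bigr).
\end{aligned}$$

The following estimates apply:

- $(Y/2-P)^{\mathrm T}MP\le-\frac12P^{\mathrm T}MP+\frac18Y^{\mathrm T}MY$.
- $|(E-Y/2)^{\mathrm T}C^{\mathrm T}P|\le cQ$, because $|C^{\mathrm T}P|\le c(|P|+|P|^2)$ and $|E-Y/2|\le c\min\{1,\sqrt Q\}$.
- $|\dot\gamma S|\le cQ$ and $|\sigma^{\mathrm T}\Delta|\le c(Q+|\xi_1|^2)$.

The terms containing $\Psi\tilde\Theta$ cancel against the derivative of $\frac12|\tilde\Theta|^2$. Using (18), $5\gamma\le\frac18$ and $xb(x)\ge x^2$ gives

$$\frac{\mathrm d}{\mathrm dt}\Bigl(H+\gamma S+\tfrac12|\tilde\Theta|^2\Bigr)\le-\ell\mathcal D+c(Q+|\xi_1|^2)-\sigma^{\mathrm T}\Gamma\xi_2,$$

where

$$\mathcal D=\tfrac\gamma2P^{\mathrm T}MP+\tfrac\gamma4|E|^2+\tfrac18Y^{\mathrm T}(I-\gamma M)Y .$$

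Since $e$ and $\sigma-\dot e$ are bounded, Lemma 4.2 yields

$$\frac{\mathrm d}{\mathrm dt}\bigl(e^{\mathrm T}\Gamma\xi_2\bigr)-\sigma^{\mathrm T}\Gamma\xi_2=e^{\mathrm T}\Gamma\dot\xi_2-(\sigma-\dot e)^{\mathrm T}\Gamma\xi_2\le c(|\xi_2|+Q),$$

as well as

$$\frac{\mathrm d}{\mathrm dt}\bigl(|\xi_1|^2+|\xi_2|\bigr)\le-\lambda_0\bigl(|\xi_1|^2+|\xi_2|\bigr)+cQ .$$

For large $c_*$, summing these inequalities gives $\dot V\le-\ell\mathcal D+cQ$. Both derivative bounds follow, because $|\mathcal D|\le cQ$, while $\gamma\to0$ and $\gamma\ell\to\infty$ as $\ell\to\infty$. ∎

The gain may never reach $\ell^*$. The monitor $\nu$ in (13) is designed to ensure convergence in that case too.

**Theorem 4.4** (Global tracking from positions). *Let Assumptions 1–3 hold. For every value of the unknown parameters, every initial position, velocity and friction state, and every admissible initialization of the controller, the closed loop (11)–(13) has a unique solution on $[0,\infty)$. The velocity, the torque, the friction states and all controller states, including $\ell$, are bounded. Furthermore, as $t\to\infty$,*

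$$e\to0,\qquad \dot e\to0,\qquad \ddot e\to0,\qquad E,Y\to0,\qquad \Psi\hat\Theta-\Phi_{\rm r}\vartheta-F\to0 .$$

*Proof.* *Step 1: global existence.* Local existence and uniqueness follow from the local Lipschitz property. Suppose that $T<\infty$. Then $\ell$ is bounded, and Lemma 4.3 gives $\dot V\le c_T(V+c)$ for some constant $c_T$.

By Gronwall's inequality, $H$ and $\hat\Theta$ are bounded. Hence $\dot e$ is bounded, and $|E|_\infty,|Y|_\infty$ stay away from $1$. By Lemma 4.2, $\Psi$ is bounded, and therefore so are $U,\chi,\eta,\nu$. The solution remains in a compact subset of its domain, a contradiction. Thus $T=\infty$.

*Step 2: the gain is bounded.* By (13),

$$\ell(t)=\ell(0)-\zeta(t)+\int_0^t\bigl(|E|^2+\min\{1,(\nu-\ell)^+\}\bigr)\,\mathrm dt' . \tag{19}$$

Suppose that $\ell\to\infty$. Then eventually $\dot V\le-Q$, so $V$ is bounded and $Q\in L^1$. As in Step 1, $\Psi$ and $\hat\Theta$ are bounded, and $|b(E)|+|b(Y)|\le c\sqrt Q$. Since $\ell$ is nondecreasing,

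$$\nu(t)\le c+c\,\ell(t)\int_0^t\exp(t'-t)\sqrt{Q(t')}\,\mathrm dt' .$$

The last integral tends to zero because $\sqrt Q\in L^2$. Hence $\nu<\ell$ eventually, and the right side of (19) is bounded. This contradiction shows that $\ell$ has a finite limit $\ell_\infty$.

*Step 3: integral bounds.* The integral in (19) now converges, so $e\in L^2$. If $\nu(t)\ge3(\ell_\infty+1)$, then $\dot\nu\ge-\nu$ implies $\nu\ge\ell+1$ on $[t,t+1]$. Such an interval contributes at least $1$ to the integral, which is impossible for large $t$. Thus $\nu$ is bounded, and (13) gives

$$\sup_{t\ge0}\int_t^{t+1}\bigl(|U|+|\hat\Theta|\bigr)\,\mathrm dt'<\infty . \tag{20}$$

*Step 4: the velocity is bounded.* Let $\mathcal N=(1+\dot q^{\mathrm T}M\dot q)^{1/2}$. The energy balance of (11) gives $|\dot{\mathcal N}|\le c(1+|U|)\mathcal N$. By (20),

$$\mathcal N(t)/c\le\mathcal N(t')\le c\,\mathcal N(t),\qquad t'\in[t,t+1].$$

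Moreover,

$$\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\bigl(e^{\mathrm T}M\dot q\bigr)&=\dot e^{\mathrm T}M\dot q+e^{\mathrm T}\bigl(U-F-\mathrm g-B\dot q+C^{\mathrm T}\dot q\bigr)\\
&\ge\mathcal N^2-c\,\mathcal N-c|U|-c|e|\,\mathcal N^2 .
\end{aligned}$$

Integrating over $[t,t+1]$ and using $\mathcal N\ge1$ yields

$$\mathcal N(t)^2\le c\,\mathcal N(t)+c\,\mathcal N(t)^2\int_t^{t+1}|e|\,\mathrm dt' .$$

The integral tends to zero because $e\in L^2$. Hence $\mathcal N$ is bounded.

*Step 5: convergence.* Since $e\in L^2$ and $\dot e$ is bounded, Barbalat's lemma gives $e\to0$, and thus $E\to0$. From $\dot\eta=\ell(4E-\eta)$ it follows that $\eta\to0$ and $Y\to0$.

By Lemma 4.2, $\Psi$ is bounded, so $\dot{\hat\Theta}=-\Psi^{\mathrm T}\sigma$ is bounded. Together with (20), this bounds $\hat\Theta$, and then $\chi$ and $U$.

It follows that $\ddot q,\dot\Psi,\dot U$ and $\dot F$ are bounded. By (11), both $\dot e$ and $\ddot e$ are uniformly continuous, so Barbalat's lemma gives $\dot e\to0$ and then $\ddot e\to0$. Finally, $U-F-\Phi_{\rm r}\vartheta=\delta\to0$ and $U-\Psi\hat\Theta\to0$. ∎

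For $n=0$, Theorem 4.4 gives global position-feedback tracking under Dahl friction with unknown stiffness and Coulomb level. It does not provide a stand-alone speed observer, which is a separate question raised in [9].

### C. Minimal controller order

The order (14) is linear in $n$. To see that this growth cannot be avoided, consider the test problem

$$\ddot q=U-f,\qquad q_{\rm ref}=\sin t,\qquad a(v)=|v|, \tag{21}$$

with GM friction, $\mu\equiv1$, $\varepsilon=0$, and unknown $\mathsf k=(\bar k_0,\dots,\bar k_n,\tau_1,\dots,\tau_n)$. The controller may use the velocity:

$$\dot\xi=\Xi(t,\xi,e,\dot e),\qquad U=\Upsilon(t,\xi,e,\dot e),\qquad \xi\in\mathbb R^d . \tag{22}$$

The maps $\Xi,\Upsilon$ are continuous and $2\pi$-periodic in $t$. They are locally Lipschitz in the other arguments on an open set $\Omega\subset\mathbb R^{d+2}$, uniformly in $t$. Periodicity allows dependence on the reference and its derivatives.

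**Theorem 4.5** (Lower bound). *Suppose that, for every $\mathsf k$ in a nonempty open subset of $\mathbb R_{>0}^{2n+1}$, the loop (21), (22) has a solution on $[0,\infty)$ along which $(\xi,e,\dot e)$ stays in a compact subset of $\Omega$ and $e\to0$. Then $d\ge2n+1$.*

*Proof.* Fix $\mathsf k$. The friction state is bounded by Lemma 3.1. By the Arzelà–Ascoli theorem, a subsequence of the shifts of the solution by multiples of $2\pi$ converges locally uniformly. The limit is a bounded solution on $\mathbb R$ with $e\equiv0$. By (5), its friction state satisfies

$$\dot x=-\bigl(A+|\cos t|\,\kappa\kappa^{\mathrm T}\bigr)x+\kappa\cos t .$$

The matrix in parentheses is positive definite whenever $\cos t\ne0$, so the monodromy matrix has norm less than $1$. There is therefore exactly one bounded solution on $\mathbb R$. It is periodic and depends continuously on $\mathsf k$. Denote its force by $f_{\mathsf k}\in C^0([0,2\pi])$.

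Along the limiting solution,

$$\dot\xi=\Xi(t,\xi,0,0),\qquad f_{\mathsf k}(t)=\Upsilon(t,\xi(t),0,0)+\sin t .$$

Hence every $f_{\mathsf k}$ lies in the image of one locally Lipschitz map, which sends $\xi(0)$ to the function on the right and is defined on an open subset of $\mathbb R^d$. This image has Hausdorff dimension at most $d$.

Now restrict $\mathsf k$ to a closed cube on which the $\tau_i$ range over disjoint intervals. It remains to show that $f_{\mathsf k}$ determines $\mathsf k$. The force determines $u=\dot z=\cos t-|\cos t|f_{\mathsf k}$. For each integer $k\ne0$, the $k$th Fourier coefficient of $f_{\mathsf k}$ equals that of $u$ multiplied by $\mathcal G(\mathrm jk)$, where $\mathrm j^2=-1$ and

$$\mathcal G(s)=\frac{\bar k_0}{s}+\sum_{i=1}^n\frac{\bar k_i}{s+\tau_i^{-1}} .$$

Suppose that $u$ is a trigonometric polynomial. Then so is $f_{\mathsf k}$, and $|\cos t|f_{\mathsf k}=\cos t-u$ is analytic. This function equals $f_{\mathsf k}\cos t$ on one interval and $-f_{\mathsf k}\cos t$ on another, so $f_{\mathsf k}\equiv0$. Then $u=\cos t$ and $\mathcal G(\mathrm j)=0$, contradicting $\operatorname{Im}\mathcal G(\mathrm j)<0$.

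Thus $u$ has infinitely many nonzero Fourier coefficients. These determine the rational function $\mathcal G$, whose partial fractions determine $\mathsf k$. The map $\mathsf k\mapsto f_{\mathsf k}$ is therefore a continuous injection of a compact $(2n+1)$-dimensional cube, and hence an embedding. Theorem 1.1 gives $d\ge2n+1$. ∎

For problem (21), the controller (12), (13) belongs to the class (22), with $N=L=n_\vartheta=1$. The least possible order thus lies between $2n+1$ and $10n+15$. In particular, no controller in this class works for all $n$, so a bound on the number of branches cannot be omitted from Theorem 4.4.

## V. Conclusion

Under Assumptions 1–3, arms with viscoelastic FrBD friction can track asymptotically from position measurements, without knowledge of the inertial or rheological parameters. The result is global, requires no excitation, and uses a locally Lipschitz controller whose order has the optimal growth in the number of branches.

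Theorem 4.4 needs more regularity of the reference and friction curve than [1], as well as a bounded friction coefficient. Theorem 4.1 has none of these extra restrictions, but uses the velocity and a known one-joint arm. Neither theorem adapts shape parameters that enter $1/\mu$ nonlinearly, such as the Stribeck velocity. No convergence rate or parameter convergence is claimed, and measurement noise may cause the monotone gain to drift. These questions, and LuGre friction with micro-damping, remain for future work.

## References

[1] L. Romano, O. M. Aamo, J. Åslund, E. Frisk, "Linear viscoelastic rheological FrBD models," arXiv:2601.13799, 2026.

[2] L. Romano, O. M. Aamo, J. Åslund, E. Frisk, "First-order friction models with bristle dynamics: lumped and distributed formulations," arXiv:2602.09429, 2026.

[3] C. Canudas de Wit, H. Olsson, K. J. Åström, P. Lischinsky, "A new model for control of systems with friction," *IEEE Trans. Autom. Control*, vol. 40, 1995.

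[4] C. Canudas de Wit, R. Kelly, "Passivity analysis of a motion control for robot manipulators with dynamic friction," *Asian J. Control*, vol. 9, 2007.

[5] C. Canudas de Wit, P. Lischinsky, "Adaptive friction compensation with partially known dynamic friction model," *Int. J. Adapt. Control Signal Process.*, vol. 11, 1997.

[6] P. Vedagarbha, D. M. Dawson, M. Feemster, "Tracking control of mechanical systems in the presence of nonlinear dynamic friction effects," *IEEE Trans. Control Syst. Technol.*, vol. 7, 1999.

[7] E. Panteley, R. Ortega, M. Gäfvert, "An adaptive friction compensator for global tracking in robot manipulators," *Syst. Control Lett.*, vol. 33, 1998.

[8] F. Zhang, D. M. Dawson, M. S. de Queiroz, W. E. Dixon, "Global adaptive output feedback tracking control of robot manipulators," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[9] J. G. Romero, R. Ortega, L. Fang, A. Bobtsov, "Adaptive compensation of nonlinear friction in mechanical systems without velocity measurement," arXiv:2508.00175, 2025.

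[10] O. S. Patil, "Output feedback RISE controllers with exponential tracking," arXiv:2612.14362, 2026.

[11] C. K. Paul, P. Jagtap, "Velocity-free funnel control of Euler-Lagrange systems: an artificial-delay approach," arXiv:2611.16707, 2026.

[12] A. K. Gkesoulis, H. E. Psillakis, G. C. Karras, C. P. Bechlioulis, K. P. Valavanis, "On prescribed performance differentiation and output-feedback tracking control of uncertain Euler-Lagrange systems," arXiv:2611.35947, 2026.

[13] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[14] J.-J. E. Slotine, W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, 1987.

[15] N. Sadegh, R. Horowitz, "Stability and robustness analysis of a class of adaptive controllers for robotic manipulators," *Int. J. Robot. Res.*, vol. 9, 1990.

[16] A. Ilchmann, E. P. Ryan, C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

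[17] J. C. Willems, C. I. Byrnes, "Global adaptive stabilization in the absence of information on the sign of the high frequency gain," in *Analysis and Optimization of Systems*, Springer, 1984.

[18] B. A. Francis, W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[19] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[20] W. Hurewicz, H. Wallman, *Dimension Theory*, Princeton University Press, 1941.
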